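# One-Sample Traps in General-Link Gaussian Multi-Index Models: The Exact Isolation Threshold and the Quenched Complexity near the Teacher

Claude

*Autonomous unpublished manuscript*

Keywords: Gaussian multi-index model; empirical risk landscape; matrix Dyson equation; topological trivialization; quenched complexity; cavity method; vector balancing.

2020 Mathematics Subject Classification: 60B20, 62R07, 68T07, 90C26.

## Abstract

We consider square-loss regression with Gaussian covariates when student and teacher share a general link $\sigma:\mathbb R^k\to\mathbb R$ and $n/d\to\alpha>k$. For every such $\alpha$, the empirical Hessian at the teacher has a spectral gap. We prove that this gap does not decide whether the teacher is isolated, and we identify the quantity that does. The solution of the block-Wishart Dyson equation at zero defines a $k$-dimensional potential for a single observation, and hence a deterministic index $\kappa$.

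If $\kappa<1$ and the link has bounded derivatives, the teacher is the only second-order stationary point in a ball of dimension-free radius. If $\kappa>1$, every such ball contains, with high probability, exponentially many spurious local minima with uniformly positive Hessians. This second statement covers polynomial links and survives small adversarial changes of the labels. For bounded derivatives, we also determine the order of the logarithm of the number of stable minima at small loss, with explicit leading constants.

For single-index and symmetric multi-index links, the criterion gives a closed formula for the threshold, and the two leading constants agree for all but countably many $\alpha$. The minima are built by a vector-balancing procedure, without the Kac–Rice formula.

## 1 Introduction

A spectral gap of the Hessian is the usual certificate that a minimizer of an empirical risk is well behaved. In high dimension this certificate has a short range: a displacement of length $d^{-1/2}$ can already move one preactivation by a constant, out of the region where its loss is quadratic. We show that the fate of this one observation determines the landscape on balls whose radius does not depend on $d$.

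Let $x_1,\dots,x_n$ be iid $N(0,I_d)$, let $\Theta\in\mathbb R^{d\times k}$ have orthonormal columns, and put $y_i=\Theta^\top x_i$. We study

$$R_n(W)=\frac1{2n}\sum_{i=1}^n\big(\sigma(W^\top x_i)-\sigma(y_i)\big)^2,\qquad W\in\mathbb R^{d\times k},$$

with $k$ fixed and $n/d\to\alpha\in(k,\infty)$. For $\alpha<k$ there are fewer observations than parameters.

Let $Z\sim N(0,I_k)$ and $g=\nabla\sigma(Z)$. At $W=\Theta$ and spectral parameter zero, the matrix Dyson equation of [1, 14] becomes

$$U^{-1}=\alpha\,\mathbb E\left[\frac{gg^\top}{1+g^\top Ug}\right].\tag{1.1}$$

It has a unique positive-definite solution $U_\alpha$. For any $U\succ0$ and $y\in\mathbb R^k$, define the one-sample potential

$$V_{U,y}(h)=\tfrac12(h-y)^\top U^{-1}(h-y)+\tfrac12\big(\sigma(h)-\sigma(y)\big)^2.\tag{1.2}$$

A *trap* of $U$ is a pair $(h,y)$ with $h\ne y$, $\nabla V_{U,y}(h)=0$ and $\nabla^2V_{U,y}(h)\succ0$. Geometrically, it is a second local minimum of the distance from a point of the graph of $\sigma$ to that graph. The *trap index* is

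$$\kappa(U)=\sup\{1/\lambda:\ \lambda>0,\ \lambda U\text{ has a trap}\}\in[0,\infty],\qquad \sup\emptyset=0.\tag{1.3}$$

**Contributions.** First, for links with bounded derivatives, we prove that $\kappa(U_\alpha)<1$ isolates the teacher in a ball of dimension-free radius (Theorem 4.2). Second, we prove the converse in a strong form: if $\kappa(U_\alpha)>1$, each such ball contains $e^{cn}$ spurious local minima (Theorem 5.5). Polynomial links are allowed there, without truncation. Third, for bounded derivatives, the number of nearby stable minima of loss at most $\varepsilon$ has logarithm of order $n\varepsilon\log(1/\varepsilon)$, with leading constants given by the lowest trap (Theorem 6.1). Finally, we evaluate the criterion. For $k=1$ the transition is at

$$\alpha_c=\left(\mathbb E\frac{\sigma'(Z)^2}{\mu+\sigma'(Z)^2}\right)^{-1},\qquad \mu=\sup_{h\ne y}\left[-\sigma'(h)\frac{\sigma(h)-\sigma(y)}{h-y}\right]_+.\tag{1.4}$$

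Our starting point is the general-link Hessian theory of Aiad [1]. It treats bounded weights on an independent sample, and leaves open the Hessian at stationary points of the training risk. Mei, Bai, and Montanari [12] transfer the population landscape to the sample when $n\ge Cd\log d$. In the proportional regime the main tool has been the Kac–Rice formula [2, 10, 11]. It controls expected numbers of critical points, so it can exclude minima but does not by itself produce them. In this way Montanari and Saeed [13] prove a form of trivialization for single-index losses at large $\alpha$, and conjecture the location of the transition. Their local conditions are a replicon inequality and convexity of the one-sample problem. In the present model the threshold is given by neither (Remark 6.3).

The potential (1.2) is of the kind that arises in the cavity and leave-one-out methods; see El Karoui et al. [4]. The closest precedent for the mechanism is due to Liu, Wang, and Wu [7]. They show that moving along one extreme observation destroys one-point convexity in phase retrieval when $n=o(d\log d)$. The barrier argument of Section 5 adapts an idea of Bansal and Spencer [3] from online vector balancing.

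## 2 Teacher Hessian and Cavity Resolvents

**Assumption 2.1** (Identifiable smooth link). *The link is $C^3$, and for some $q\ge0$ its derivatives of orders one to three are $O((1+|h|)^q)$. Moreover:*

*(a) $\mathbb P(v^\top g=0)=0$ for every nonzero $v\in\mathbb R^k$;*

*(b) $\mathbb E(Z^\top Bg)^2>0$ for every nonzero $B\in\mathbb R^{k\times k}$.*

This assumption is in force throughout. We call the link *tame* if $q=0$. For analytic links, (a) and (b) say exactly that the population Hessian at $\Theta$ is positive definite.

Put $\ell(h,y)=\frac12(\sigma(h)-\sigma(y))^2$. As in [1], write

$$\Psi=\nabla_h\ell=(\sigma(h)-\sigma(y))\nabla\sigma(h),\qquad A=\nabla_h^2\ell=\nabla\sigma(h)\nabla\sigma(h)^\top+(\sigma(h)-\sigma(y))\nabla^2\sigma(h).$$

Let $u=\operatorname{vec}(W-\Theta)$, $X_i=I_k\otimes x_i\in\mathbb R^{kd\times k}$, $t_i=X_i^\top u$ and $h_i=y_i+t_i$. Then

$$n\nabla R_n=\sum_iX_i\Psi(h_i,y_i),\qquad n\nabla^2R_n=\sum_iX_iA(h_i,y_i)X_i^\top .$$

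For $I\subset[n]$, let $X_I$ be the block row $[X_i]_{i\in I}$, and let $X=X_{[n]}$. Vectors in $\mathbb R^{k|I|}$ have blocks $f_i\in\mathbb R^k$, on which a $k\times k$ matrix acts blockwise. Set

$$g_i=\nabla\sigma(y_i),\qquad A_i=g_ig_i^\top,\qquad H^I=\sum_{i\notin I}X_iA_iX_i^\top,\qquad \xi_i=x_i-\Theta y_i.$$

The $\xi_i$ are independent of the $y_i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" (whp) means with probability tending to one. Whp $\|X\|\le3\sqrt n$, and we use this without comment. Constants $c,C$ do not depend on $n$. Standard facts on nets and Gaussian concentration are taken from [15].

**Lemma 2.2** (Gap after arbitrary deletions). *There are $c_0,\varepsilon_0>0$ such that whp $H^I\succeq c_0n$ for all $I$ with $|I|\le\varepsilon_0n$.*

*Proof.* We use the small-ball and net method for rectangular matrices, as in [8]. Choose $\beta>0$ with $(1-2\beta)\alpha>k$. By Assumption 2.1, compactness of the sphere, and the law of large numbers, there are $L,c>0$ such that, with $T=\{i:|y_i|\le L\}$, whp

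$$\sum_{i\in T}(y_i^\top Bg_i)^2\ge cn\|B\|_{\rm F}^2,\qquad \#\{i\in T:|v^\top g_i|\ge c\}\ge(1-\beta)n\tag{2.1}$$

for all $B$ and all unit $v$. Condition on such $y_i$.

Write a unit direction in $\mathbb R^{d\times k}$ as $D=\Theta B+D_\perp$ with $\Theta^\top D_\perp=0$. The quadratic form of $H^I$ at $D$ is at least $\sum_{i\in T\setminus I}a_i(D)^2$, where

$$a_i(D)=x_i^\top Dg_i=y_i^\top Bg_i+\xi_i^\top D_\perp g_i.$$

The linear map $D\mapsto(a_i(D))_{i\in T}$ has norm at most $C\sqrt n$, and the summands in (2.1) are bounded. The first inequality in (2.1) therefore proves the claim when $\|D_\perp\|_{\rm F}\le\delta$, for small constants $\delta$ and $\varepsilon_0\le\beta$.

Now fix $I$ and $D$ with $\|D_\perp\|_{\rm F}>\delta$. Apply the second inequality in (2.1) to the top right singular vector of $D_\perp$. At least $(1-2\beta)n$ of the $a_i(D)$, $i\in T\setminus I$, are then independent Gaussians with variances bounded below. For small $\theta$, a volume bound gives

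$$\mathbb P\Big(\sum_{i\in T\setminus I}a_i(D)^2\le4\theta^2n\Big)\le(C\theta)^{(1-2\beta)n}.$$

A $c\theta$-net of these directions has at most $(C/\theta)^{kd}$ points, and there are at most $2^n$ sets $I$. Since $(1-2\beta)\alpha>k$, the union bound tends to zero when $\theta$ is small. Passing from the net to all directions leaves the lower bound $\theta^2n$. $\square$

The next result says that any small fraction of the observations, even one chosen adversarially, interacts with the rest only through the Dyson matrix.

**Proposition 2.3** (Uniform cavity isometry). *Equation (1.1) has a unique solution $U_\alpha\succ0$. For every $\delta>0$ there is $\varepsilon>0$ such that whp*

$$\big\|X_I^\top(H^I)^{-1}X_I-U_\alpha\big\|\le\delta\qquad\text{for all } I \text{ with } 1\le |I|\le\varepsilon n.$$

*On this event, every symmetric $H'$ with $\|H'-H^I\|\le\tau n$ and $\tau\le c_0/2$ satisfies*

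$$\big\|X_I^\top (H')^{-1}X_I-U_\alpha\big\|\le\delta+C\tau.\tag{2.2}$$

*Proof.* Equation (1.1) is a scatter equation of the type studied in [5], and uniqueness is elementary. Let $U,U'$ be solutions, and let $\lambda$ be minimal with $U'\preceq\lambda U$. If $\lambda>1$, then $1+g^\top U'g<\lambda(1+g^\top Ug)$. Equation (1.1) and Assumption 2.1(a) then give $U'\prec\lambda U$, a contradiction. Hence $U'\preceq U$, and by symmetry $U'=U$.

Let $U^I$ be the $k\times k$ matrix of traces of the $d\times d$ blocks of $(H^I)^{-1}$. Fix $I$ and a unit vector $f\in\mathbb R^{k|I|}$. Then

$$X_If\sim N(0,\Sigma_f\otimes I_d),\qquad \Sigma_f=\sum_{i\in I}f_if_i^\top,\qquad\operatorname{Tr}\Sigma_f=1,\tag{2.3}$$

independently of $H^I$. Conditionally on $H^I\succeq c_0n$, the form $f^\top X_I^\top(H^I)^{-1}X_If$ has mean $\sum_if_i^\top U^If_i$. By the Hanson–Wright inequality, for $\delta\le1$ it deviates from this mean by more than $\delta/8$ with probability at most $2e^{-c\delta^2n}$. There are at most $(e/\varepsilon)^{\varepsilon n}$ sets $I$, and a $1/4$-net of vectors $f$ has at most $9^{k\varepsilon n}$ points. For small $\varepsilon$, whp

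$$\|X_I^\top(H^I)^{-1}X_I-U^I\|\le\delta/4\qquad\text{for all }|I|\le\varepsilon n.$$

The matrix $(H^I)^{-1}-(H^\emptyset)^{-1}$ has rank at most $|I|$ and norm at most $1/(c_0n)$. Hence $\|U^I-U^\emptyset\|\le\varepsilon/c_0$.

It remains to identify $U^\emptyset$. Put $M_i=X_i^\top(H^{\{i\}})^{-1}X_i$. The preceding bounds show that $\max_i\|M_i-U^\emptyset\|\to0$ in probability. Take block traces in $I_{kd}=\sum_i(H^\emptyset)^{-1}X_ig_ig_i^\top X_i^\top$ and use the Sherman–Morrison formula:

$$dI_k=\sum_i\frac{M_ig_ig_i^\top}{1+g_i^\top M_ig_i}.$$

On the compact set $\{0\preceq M\preceq C\}$, the summand is Lipschitz in $M$ with constant $C(1+|g_i|^4)$. By the uniform law of large numbers, $M=U^\emptyset$ solves $I_k=\alpha M\,\mathbb E[gg^\top/(1+g^\top Mg)]$ up to an error tending to zero in probability. Compactness yields an exact solution, which is necessarily invertible. Uniqueness then gives $U^\emptyset\to U_\alpha$. Finally, (2.2) follows from the resolvent identity. $\square$

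## 3 Geometry of One-Sample Traps

The *height* of a trap $(h,y)$ is $V_{U,y}(h)$, and its *displacement* is $h-y$. Let $\mathcal E(U)$ be the infimum of the heights of the traps of $U$. A point is *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite.

Isolation will follow from the absence of approximate, possibly degenerate, traps. The construction of minima needs exact nondegenerate ones. The following lemma closes the gap between these two conditions without any genericity hypothesis.

**Lemma 3.1** (Dilation of traps). *Let $U\succ0$ and $\lambda>1$.*

*(i) If $h\ne y$ is second-order stationary for $V_{U,y}$, then $\lambda U$ has a trap of height at most $V_{U,y}(h)$.*

*(ii) If $\sigma$ is tame, there is $\delta_\lambda>0$, independent of $h$ and $y$, such that the same conclusion holds whenever $h\neq y$ and*

$$|h-y+U\Psi(h,y)|\le\delta_\lambda|h-y|,\qquad(1+\delta_\lambda)U^{-1}+A(h,y)\succeq0.\tag{3.1}$$

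*(iii) If $U$ has a trap of height less than $E$, then it has $k$ such traps with linearly independent displacements.*

*Proof.* All three parts use one construction. Let $h$ satisfy $p=\nabla\sigma(h)\ne0$, and let $a\ne0$. Put

$$\psi(\theta)=\frac{\sigma(h)-\sigma(h+\theta aUp)}{\theta a},\qquad N=U^{-1}+pp^\top+a\nabla^2\sigma(h).$$

Then $\psi(0+)=-p^\top Up<0$. If $\psi(1)>1/\lambda$, choose $\theta\in(0,1)$ with $\psi(\theta)=1/\lambda$ and set $y'=h+\theta aUp$. Since $\sigma(h)-\sigma(y')=\theta a/\lambda$, the point $h\neq y'$ is critical for $V_{\lambda U,y'}$. Direct substitution gives

$$\lambda\nabla^2V_{\lambda U,y'}(h)=(1-\theta)U^{-1}+(\lambda-\theta)pp^\top+\theta N,\qquad V_{\lambda U,y'}(h)\le\frac{a^2(1+p^\top Up)}{2\lambda}.\tag{3.2}$$

For (i), take $a=\sigma(h)-\sigma(y)$. Stationarity says $y=h+aUp$. Thus $ap\ne0$, $\psi(1)=1$, $N=\nabla^2V_{U,y}(h)\succeq0$, and $V_{U,y}(h)=a^2(1+p^\top Up)/2$. Now apply (3.2).

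For (ii), take the same $a$ and write $\delta=\delta_\lambda\le1/2$. The first condition in (3.1) gives $|h-y|\le2|a||Up|\le C|a|$. Hence $ap\neq0$ and

$$\psi(1)\ge1-C\delta,\qquad \tfrac12a^2(1+p^\top Up)\le(1+C\delta)V_{U,y}(h).$$

The function $\theta\psi(\theta)$ is $C$-Lipschitz, so $C(1-\theta)\ge1-C\delta-1/\lambda$. For small $\delta$ we have $\psi(1)>1/\lambda$, $1-\theta>\delta$ and $1+C\delta\le\lambda$. Since $N\succeq-\delta U^{-1}$, (3.2) proves the claim.

For (iii), the implicit function theorem gives some $\lambda>1$ and a trap $(h_0,y_0)$ of $U_0=U/\lambda$ with height less than $E$. Run the construction for $U_0$, keeping $a=\sigma(h_0)-\sigma(y_0)$ fixed. The conditions

$$p\ne0,\qquad\psi(1)>1/\lambda,\qquad N\succ0,\qquad a^2(1+p^\top U_0p)/2<E$$

hold at $h_0$, and therefore on a neighborhood of $h_0$. Every $h$ in this neighborhood thus belongs to a trap of $U$ of height less than $E$, whose displacement is a nonzero multiple of $U\nabla\sigma(h)$. These vectors span $\mathbb R^k$ by Assumption 2.1(a). $\square$

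By (i) and the implicit function theorem, $\kappa(U)>1$ if and only if $U$ has a trap. Also, $\lambda\mapsto\mathcal E(\lambda U)$ is nonincreasing. For tame links,

$$\|A(h,y)-A(y,y)\|\le C|h-y|,\qquad A(y,y)\succeq0.\tag{3.3}$$

The displacement $t$ of a trap then satisfies $t^\top U^{-1}t=-t^\top\Psi\le C|t|^3$, so $\mathcal E(U)>0$.

## 4 Isolation of the Teacher

From now on $U=U_\alpha$. We first reduce every nearby second-order stationary point of the training risk to the one-sample problem.

**Proposition 4.1** (Cavity reduction). *Let $\sigma$ be tame. There is $\rho_0>0$ such that whp*

$$c|u|^2\le R_n(W)\le C|u|^2\qquad\text{for }|u|\le\rho_0.\tag{4.1}$$

*For every $\delta>0$ and every sufficiently small $\tau>0$, there is $\rho\in(0,\rho_0]$ such that whp the following holds. If $W$ is second-order stationary and $0<|u|\le\rho$, then $I=\{i:|t_i|>\tau\}$ is nonempty and*

$$\sum_{i\in I}|t_i+U\Psi(h_i,y_i)|^2\le\delta^2\sum_{i\in I}|t_i|^2,\tag{4.2}$$

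$$(1+\delta)U^{-1}+A(h_i,y_i)\succeq0\quad(i\in I),\qquad\sum_{i\in I}V_{U,y_i}(h_i)\le(1+\delta)nR_n(W).\tag{4.3}$$

*Proof.* We have $|I|\le9n|u|^2/\tau^2$. If $\rho$ is small in terms of $\tau$, then Lemma 2.2 applies to $I$, and so does Proposition 2.3 with accuracy $\tau$. By (3.3) and Taylor's formula,

$$nR_n(W)\ge\sum_{i\in I}\ell(h_i,y_i)+\tfrac12(1-C\tau)\,u^\top H^Iu.\tag{4.4}$$

This gives the lower bound in (4.1). The upper bound holds because $\sigma$ is Lipschitz.

For $i\notin I$, write $\Psi(h_i,y_i)=\bar A_it_i$, where $\bar A_i$ is the average of $A(\cdot,y_i)$ over the segment from $y_i$ to $h_i$. Define

$$\bar H=\sum_{i\notin I}X_i\bar A_iX_i^\top,\qquad\hat H=\sum_{i\notin I}X_iA(h_i,y_i)X_i^\top.$$

Both lie within $C\tau n$ of $H^I$. By (2.2), both $\bar M=X_I^\top\bar H^{-1}X_I$ and $\hat M=X_I^\top\hat H^{-1}X_I$ lie within $C\tau$ of $U$.

Stationarity reads $\bar Hu+X_I\Psi_I=0$, where $\Psi_I=(\Psi(h_i,y_i))_{i\in I}$. Since $u\ne0$, the set $I$ is nonempty. Moreover $\Psi_I=-\bar M^{-1}t_I$, which gives (4.2) for small $\tau$. It also gives $u^\top\bar Hu=t_I^\top\bar M^{-1}t_I$. Together with (4.4), this proves the second inequality in (4.3).

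Finally, test the Hessian on $\hat H^{-1}X_I\hat M^{-1}f$. This yields

$$f^\top\hat M^{-1}f+\sum_{i\in I}f_i^\top A(h_i,y_i)f_i\ge0.$$

Taking $f$ supported on one block proves the first inequality in (4.3). $\square$

**Theorem 4.2** (Isolation). *Let $\sigma$ be tame and suppose $\kappa(U_\alpha)<1$. There is $\rho>0$, independent of $d$, such that whp $\Theta$ is the only second-order stationary point of $R_n$ with $\|W-\Theta\|_{\rm F}\le\rho$. If $\sigma$ is also real analytic, then whp the gradient flow of $R_n$ converges to $\Theta$ from almost every point of the ball of radius $c\rho$.*

*Proof.* Choose $\lambda>1$ such that $\lambda U$ has no trap, and apply Proposition 4.1 with $\delta=\delta_\lambda$. Suppose the ball contains another second-order stationary point. By (4.2) and (4.3), some $(h_i,y_i)$ with $i\in I$ satisfies (3.1). Lemma 3.1(ii) then produces a trap of $\lambda U$, a contradiction.

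By (4.1), a flow started within distance $c\rho$ stays within distance $\rho/2$. A bounded trajectory of an analytic gradient flow converges to a critical point [9]. Every critical point in the ball other than $\Theta$ is a linearly unstable fixed point of the time-one map. For a $C^1$ map with everywhere invertible derivative, the initial points converging to such fixed points form a null set [6]. $\square$

## 5 Construction of Exponentially Many Minima

Assume now that $\kappa(U)>1$. The link need not be tame. We will move $\lfloor\varepsilon n\rfloor$ observations into traps.

Each move shifts a typical other preactivation by order $n^{-1/2}$. After linearly many arbitrary moves, one expects a positive fraction of the preactivations to have drifted to places where we have no control of the curvature. We therefore choose the moves one at a time, so as to keep every preactivation in a prescribed well.

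**Candidates.** Fix $E>\mathcal E(U)$. Lemma 3.1(iii) and the implicit function theorem give disjoint closed balls $Y_1,\dots,Y_k$ and a continuous map $s$ on their union with two properties. First, each $(y+s(y),y)$ is a trap of height less than $E$. Second,

$$\text{for every unit }v\in\mathbb R^k\text{ there is }a\text{ such that }|v^\top s(y)|\ge c\text{ on }Y_a.\tag{5.1}$$

Let $\mathcal C_a=\{i:y_i\in Y_a\}$ and $\mathcal C=\bigcup_a\mathcal C_a$. For $i\in\mathcal C$ put

$$s_i=s(y_i),\qquad b_i=(U^{-1}+A_i)s_i,\qquad A_i^*=A(y_i+s_i,y_i).$$

By compactness these quantities are bounded, $|s_i|\ge c$, and $A_i^*\succeq-(1-c)U^{-1}$. Let $\omega_i=(1+|y_i|)^{2q}$. Whp

$$|\mathcal C_a|\ge cn,\qquad\sum_i\omega_i^7\le Cn,\qquad\max_i\omega_i\le(\log n)^C.\tag{5.2}$$

We use two small parameters. The well size $\tau$ is chosen first, and $\varepsilon\le\tau$ is chosen last. In this section, $c$, $C$, $C_0$, $C_*$ and $\gamma$ depend on neither. Put $m=\lfloor\varepsilon n\rfloor$. We allow label perturbations

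$$|\nu_i|\le\varepsilon(1+|y_i|)^{-q},\tag{5.3}$$

and write $R_n^\nu$ for the risk with labels $\sigma(y_i)+\nu_i$.

**Surrogate risks.** For $I\subset\mathcal C$, set $(c_i,A_i^I)=(s_i,A_i^*)$ if $i\in I$, and $(c_i,A_i^I)=(0,A_i)$ otherwise. The *well* of observation $i$ is the open ball of radius $\tau/\omega_i$ about $c_i$.

Let $\chi$ be a smooth cutoff equal to one on the unit ball and to zero outside the ball of radius two. Write $\ell_i(t)=\ell(y_i+t,y_i)$, and let $T_i$ be its second-order Taylor polynomial at $c_i$. With $D=1+\max|s|$, define

$$\tilde\ell_i^I(t)=T_i(t)+\chi\big(\omega_i(t-c_i)/\tau\big)\big(\ell_i(t)-T_i(t)\big),$$

$$p_i(t)=\chi(t/D)\Big(\tfrac12\nu_i^2-\nu_i\big(\sigma(y_i+t)-\sigma(y_i)\big)\Big).$$

For $|I|\le m$, set

$$\phi_i^I=\tilde\ell_i^I+\frac{|I|}{m}\,p_i,\qquad F_I(u)=\sum_i\phi_i^I(X_i^\top u).$$

Thus the label perturbation is switched on gradually. If $|I|=m$ or $\nu=0$, then $F_I=nR_n^\nu$ on the open set where every $t_i$ lies in its well.

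On the support of the first cutoff, the derivative of order $j\le3$ of $\ell_i-T_i$ is $O(\omega_i(\tau/\omega_i)^{3-j})$. The derivatives of $p_i$ up to order three are $O(\varepsilon)$. Hence, everywhere,

$$\|\nabla^2\phi_i^I-A_i^I\|\le C_0\tau,\qquad\|\nabla^3\phi_i^I\|\le C\omega_i.\tag{5.4}$$

Call a family $B=(B_i)_{i\le n}$ of symmetric matrices *$I$-admissible* if $\|B_i-A_i^I\|\le C_0\tau$ for all $i$. For such a family put

$$H_B=\sum_iX_iB_iX_i^\top,\qquad K_B=X^\top H_B^{-1}X.$$

The next three lemmas hold uniformly over admissible families. This uniformity lets us apply them to Hessians that depend on the data.

**Lemma 5.1** (Uniform convexity). *There are $\gamma,\varepsilon_1>0$ such that, for small $\tau$, whp the following holds. For all $I\subset\mathcal C$ with $|I|\le\varepsilon_1n$, all $I$-admissible $B$, and all $j\notin I$,*

$$H_B\succeq\gamma n,\qquad H_B-X_jB_jX_j^\top\succeq\gamma n.$$

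*Proof.* Let $J=I$ in the first case and $J=I\cup\{j\}$ in the second. The matrix in question is at least

$$H^J-(1-c)X_JU^{-1}X_J^\top-9C_0\tau n.$$

The nonzero eigenvalues of $(H^J)^{-1/2}X_JU^{-1}X_J^\top(H^J)^{-1/2}$ are those of $U^{-1/2}X_J^\top(H^J)^{-1}X_JU^{-1/2}$. By Proposition 2.3, they are at most $1+c/2$ when $\varepsilon_1$ is small. The displayed matrix is therefore at least $(cc_0/2-9C_0\tau)n$. $\square$

Let $\mathcal G$ be this event intersected with $\{\|X\|\le3\sqrt n\}$. On $\mathcal G$ we have $\|K_B\|\le C$. For $\varepsilon\le\varepsilon_1$, each $F_I$ is $\gamma n$-strongly convex and has a unique minimizer $u_I$.

**Lemma 5.2** (Most columns are flat). *Whp, for every pair $(I,B)$ as in Lemma 5.1, all but at most $n^{3/4}$ indices $j\in\mathcal C\setminus I$ satisfy*

$$\sum_{l\ne j}\omega_l^2\,\|(K_B)_{lj}\|^4\le C/n.\tag{5.5}$$

*Proof.* Condition on $(y_i)$ such that (5.2) holds and $\mathcal G$ has conditional probability at least $3/4$. This is the case whp.

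First fix $(I,B)$ and $j$, and put $H'=H_B-X_jB_jX_j^\top$. Then

$$(K_B)_{lj}=X_l^\top(H')^{-1}X_j\,\big(I_k-B_j(K_B)_{jj}\big),$$

and the last factor is bounded on $\mathcal G$. Condition on the other observations, assuming $H'\succeq\gamma n$ and $\|X_{[n]\setminus\{j\}}\|\le3\sqrt n$. Each of the $k$ columns of $(X_l^\top(H')^{-1}X_j)_{l\ne j}$ is now a Gaussian vector, with mean of length at most $C/\sqrt n$ and covariance at most $C/n$. Its weighted $\ell^4$ norm has expectation at most $Cn^{-1/4}$ and is a $(\log n)^Cn^{-1/2}$-Lipschitz function of $\xi_j$. Gaussian concentration and a union bound over $j$ show that

$$\mathcal A_{I,B}=\mathcal G\cap\{(5.5)\text{ holds for all }j\in\mathcal C\setminus I\}$$

has conditional probability at least $1/2$.

By Gaussian isoperimetry, $\xi=(\xi_i)$ lies within Euclidean distance $n^{0.6}$ of $\mathcal A_{I,B}$, except with probability $e^{-n^{1.2}/2}$. For each $I$, take an $n^{-1}$-net of the admissible families in the norm $\max_i\|B_i\|$. These nets contain $e^{O(n\log n)}$ points in total. So whp the distance bound holds for all of them simultaneously.

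Now let $\xi\in\mathcal G$ have this property, and let $(I,B)$ be arbitrary. Choose a nearby net point $B'$ and a nearby $\xi'\in\mathcal A_{I,B'}$. Both $\xi$ and $\xi'$ lie in $\mathcal G$, so the resolvent identity gives

$$\|K_B(\xi)-K_{B'}(\xi')\|_{\rm F}\le C\,\frac{\max_i\omega_i\,|\xi-\xi'|+1}{\sqrt n}\le n^{0.1}(\log n)^C.$$

At most $n^{0.7}(\log n)^C$ block columns of this difference have Frobenius norm above $n^{-1/4}/\max_i\omega_i$. All the others satisfy (5.5), with a larger constant. $\square$

**Lemma 5.3** (Many moves push in any prescribed direction). *For every $\Lambda>0$ there are $\eta,\varepsilon_2>0$ such that, for small $\tau$, whp the following holds. Let $(I,B)$ be as in Lemma 5.1, let $S\supset I$ with $|S|\le\varepsilon_2n$, and let $f\in\mathbb R^{kn}$ be supported on $S$. Then*

$$\sum_l\frac{|f_l|^2}{\omega_l^2}\le C|K_Bf|^2,\qquad\#\Big\{j\in\mathcal C\setminus S:\ b_j^\top(K_Bf)_j\le-\frac{\Lambda|K_Bf|}{\sqrt n}\Big\}\ge\eta n.\tag{5.6}$$

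*Proof.* Put $H'=\sum_{i\notin S}X_iB_iX_i^\top$, which lies within $C\tau n$ of $H^S$. For $l\in S$ put $f'_l=f_l-B_l(K_Bf)_l$. Then

$$K_Bf=X^\top(H')^{-1}X_Sf'.$$

By (2.2), $c|f'|\le|K_Bf|\le C'|f'|$ for a constant $C'$. Since $\|B_l\|\le C\omega_l$, the first claim follows. The second is trivial for $f=0$, so normalize $|f'|=1$. Define

$$\zeta_j=\sqrt n\,b_j^\top X_j^\top(H^S)^{-1}X_Sf',\qquad j\in\mathcal C\setminus S.$$

The squared differences between $\zeta_j$ and $\sqrt n\,b_j^\top(K_Bf)_j$ sum to at most $C\tau^2n$. Put $L=C'\Lambda+1$. It suffices to find $\eta$, independent of $\tau$, such that for all $S$ and all unit $f'$ at least $2\eta n$ indices have $\zeta_j\le-L$. We then take $C\tau^2\le\eta$.

Fix $S$ and $f'$, and condition on the observations outside $S$. Put $M_j=X_j^\top(H^{S\cup\{j\}})^{-1}X_j$. For a small constant $\delta$, we may assume

$$H^S\succeq c_0n,\qquad\|X_{[n]\setminus S}\|\le3\sqrt n,\qquad|\mathcal C_a\setminus S|\ge cn,\qquad\max_{j\notin S}\|M_j-U\|\le\delta.$$

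These conditions involve only the observations outside $S$. Whp they hold for all $S$ at once, by Section 2 and (5.2).

By (2.3), $\zeta$ is a centered Gaussian vector with covariance at most $C$. Let $v$ be a top unit eigenvector of $\Sigma_{f'}$, whose eigenvalue is at least $1/k$. Put $w_j=(H^S)^{-1}X_jb_j$. Then

$$\operatorname{Var}\zeta_j\ge\frac nk\,|(v^\top\otimes I_d)w_j|^2\ge\frac{n\,(v^\top X_j^\top w_j)^2}{k|x_j|^2},\qquad X_j^\top w_j=(M_j^{-1}+A_j)^{-1}b_j=s_j+O(\delta).$$

By (5.1), at least $cn$ of these variances are bounded below.

Let $\pi$ be the piecewise linear function equal to one on $(-\infty,-L-1]$ and to zero on $[-L,\infty)$. Then $\mathbb E\sum_j\pi(\zeta_j)\ge4\eta n$ for some $\eta=\eta(L)>0$. The sum is a $C\sqrt n$-Lipschitz function of a standard Gaussian vector, so it is below $3\eta n$ with probability at most $e^{-c\eta^2n}$. When $\|X\|\le3\sqrt n$, it is also $Cn$-Lipschitz in $f'$. A union bound over $S$ and over a $c\eta$-net of vectors $f'$ involves at most $(e/\varepsilon_2)^{\varepsilon_2n}(C/\eta)^{k\varepsilon_2n}$ terms. For small $\varepsilon_2$, whp the sum is always at least $2\eta n$. $\square$

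**Lemma 5.4** (Effect of one move). *For small $\tau$ and $\varepsilon$, whp the following holds for all $\nu$ satisfying (5.3) and all $I\subset\mathcal C$ with $|I|\le m$. Put $t=X^\top u_I$, $B_l=\nabla^2\phi_l^I(t_l)$ and $K=K_B$. Then*

$$|u_I|^2\le C\varepsilon,\qquad\sum_l\omega_l|t_l|\le C\sqrt\varepsilon\,n,\qquad\sum_l\|B_l-A_l\|^2\le C\sqrt\varepsilon\,n.\tag{5.7}$$

*If $|I|<m$, all but $C\varepsilon^{1/4}n$ indices $j\in\mathcal C\setminus I$ have the following property. With $t'=X^\top u_{I\cup\{j\}}$, one has $t'-t=-KQ$ for a vector $Q\in\mathbb R^{kn}$, and*

$$|Q_j+b_j|+|t_j'-s_j|\le C\varepsilon^{1/8},\qquad\Big(\sum_{l\ne j}|Q_l|^2\Big)^{1/2}\le\frac{C_*}{\sqrt n},\qquad\max_{l\ne j}|t_l'-t_l|\le Cn^{-1/4}.\tag{5.8}$$

*Proof.* Strong convexity gives

$$\gamma n|u_I|\le|\nabla F_I(0)|\le C\sqrt n\big(\sqrt{|I|}+\varepsilon\sqrt n\big),\tag{5.9}$$

and the last term is absent if $\nu=0$. This proves the first bound in (5.7). The second follows by Cauchy–Schwarz. For the third, use $\|B_l-A_l\|\le C\min(1,\omega_l|t_l|)+C\varepsilon$ for $l\notin I$, and $\|B_l-A_l\|\le C$ for $l\in I$.

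Let $K^0=X^\top(H^\emptyset)^{-1}X$. Then $K-K^0=-K^0\operatorname{diag}(B_l-A_l)K$, so $\|K-K^0\|_{\rm F}^2\le C\sqrt\varepsilon\,n$. Proposition 2.3 gives $K^0_{jj}=(U^{-1}+A_j)^{-1}+o(1)$ uniformly in $j\in\mathcal C$. Hence all but $C\varepsilon^{1/4}n$ indices $j\in\mathcal C\setminus I$ satisfy (5.5) and

$$|t_j|\le\varepsilon^{1/8},\qquad\|K_{jj}-(U^{-1}+A_j)^{-1}\|\le\varepsilon^{1/8}.\tag{5.10}$$

Fix such a $j$. Put $I'=I\cup\{j\}$, $\Delta=t'-t$ and

$$Q_l=\nabla\phi_l^{I'}(t_l')-\nabla\phi_l^I(t_l)-B_l\Delta_l.$$

Subtracting the two stationarity equations gives $\Delta=-KQ$. Since $|\nabla F_{I'}(u_I)|\le C\sqrt n$, strong convexity gives $|\Delta|\le C$, and hence $|Q_j|\le C$.

Let $Q^\circ$ be $Q$ with block $j$ set to zero. Write $\Delta_l=-K_{lj}Q_j+r_l$, where $r=-KQ^\circ$. For $l\ne j$, (5.4) gives

$$|Q_l|\le C\min\big(\omega_l|\Delta_l|^2,\tau|\Delta_l|\big)+\frac{C\varepsilon}m\le C\omega_l\|K_{lj}\|^2+C\tau|r_l|+\frac Cn.$$

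By (5.5), $|Q^\circ|\le C/\sqrt n+C\tau|Q^\circ|$. For small $\tau$ this proves the second bound in (5.8). The third then follows from (5.5).

For block $j$, (5.10) gives $Q_j=\nabla\tilde\ell_j^{I'}(t_j')-A_jt_j'+O(\varepsilon^{1/8})$. Substituting this into $\Delta_j=-K_{jj}Q_j+r_j$ yields

$$U^{-1}t_j'+\nabla\tilde\ell_j^{I'}(t_j')=O(\varepsilon^{1/8}).$$

The function $\frac12t^\top U^{-1}t+\tilde\ell_j^{I'}(t)$ is $c$-strongly convex, and its minimizer is the trap displacement $s_j$. Hence $t_j'=s_j+O(\varepsilon^{1/8})$, and $Q_j=-(U^{-1}+A_j)s_j+O(\varepsilon^{1/8})$. $\square$

**Theorem 5.5** (Exponentially many stable minima). *Suppose $\kappa(U_\alpha)>1$, and let $E>\mathcal E(U_\alpha)$. There are $\gamma,\eta,c,C>0$ such that, for every sufficiently small $\varepsilon>0$, whp the following holds. For every $\nu$ satisfying (5.3), the risk $R_n^\nu$ has at least*

$$\Big(\frac{\eta}{2\varepsilon}\Big)^{\lfloor\varepsilon n\rfloor}$$

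*local minima satisfying*

$$c\varepsilon\le\|W-\Theta\|_{\rm F}^2\le C\varepsilon,\qquad\nabla^2R_n^\nu(W)\succeq\gamma.$$

*If $\nu=0$, these minima have loss in $[c\varepsilon,E\varepsilon]$, and there are also at least $\eta n/2$ spurious local minima within distance $C/\sqrt d$ of $\Theta$.*

*Proof.* Apply Lemma 5.3 with $\Lambda=C_*+2$. This fixes $\eta$. Then fix $\tau$ small enough for all four lemmas.

*The barrier.* For $|z|<1$ put

$$G(z)=\frac1{1-|z|},\qquad\beta(z)=(G(z)-2)_+^5,$$

and let $\beta=\infty$ outside the open unit ball. Differentiation gives $|\nabla\beta|=5(G-2)_+^4G^2$ and $\|\nabla^2\beta\|\le CG^7$. Therefore

$$\beta(z+w)\le\beta(z)+\nabla\beta(z)^\top w+CG(z)^7|w|^2\qquad\text{if }|w|\le\frac1{2G(z)},\tag{5.11}$$

$$G^7\le C\big(1+|\nabla\beta|\,\beta^{1/5}\big).\tag{5.12}$$

With $t=X^\top u_I$, define

$$z_l=\frac{\omega_l(t_l-c_l)}\tau,\qquad\Phi(I)=\sum_l\beta(z_l).$$

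Then $\Phi(I)<\infty$ exactly when every $t_l$ lies in its well. Also $u_\emptyset=0$, so $\Phi(\emptyset)=0$.

We claim that there is $C_1$, depending on $\tau$ and $\eta$ but not on $\varepsilon$, with the following property for small $\varepsilon$. If $|I|<m$ and $\Phi(I)\le C_1|I|$, then at least $\eta n/2$ indices $j\in\mathcal C\setminus I$ satisfy

$$\Phi(I\cup\{j\})\le\Phi(I)+C_1.\tag{5.13}$$

*Choice of the move.* Use the notation of Lemma 5.4. Put

$$f_l=\frac{\omega_l}\tau\nabla\beta(z_l),\qquad w_l=\omega_l^2G(z_l)^7.$$

If $l\notin I$ and $f_l\ne0$, then $\omega_l|t_l|>\tau/2$. By (5.7), the set $S=I\cup\operatorname{supp}f$ has at most $C\sqrt\varepsilon\,n/\tau\le\varepsilon_2n$ elements. Lemma 5.3 therefore supplies $\eta n$ indices $j\in\mathcal C\setminus S$.

Since $\sum_j\|K_{lj}\|^2\le C$ for every $l$, Markov's inequality shows that all but $\eta n/4$ indices satisfy

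$$|(Kf)_j|\le\frac{C|Kf|}{\sqrt{\eta n}},\qquad\sum_lw_l\|K_{lj}\|^2\le\frac C{\eta n}\sum_lw_l.\tag{5.14}$$

For small $\varepsilon$, at least $\eta n/2$ of the indices counted in (5.6) also satisfy (5.8) and (5.14). Fix one of them.

*Change of the barrier.* Observation $j$ contributes zero before the move, since $j\notin S$. It contributes zero afterwards, by (5.8). For $l\ne j$, the point $z_l$ moves by at most $n^{-1/4}(\log n)^C$, while $G(z_l)\le2+n^{1/5}$ once $C_1\varepsilon\le1$. So (5.11) applies, and

$$\Phi(I\cup\{j\})-\Phi(I)\le f^\top\Delta+C\tau^{-2}\sum_{l\ne j}w_l|\Delta_l|^2.$$

For the linear term, (5.6), (5.8) and (5.14) give, for small $\varepsilon$,

$$f^\top\Delta=-(Kf)^\top Q\le\Big(-\Lambda+C_*+\frac{C\varepsilon^{1/8}}{\sqrt\eta}\Big)\frac{|Kf|}{\sqrt n}\le-\frac{|Kf|}{\sqrt n}.$$

For the quadratic term, recall that $\Delta_l=-K_{lj}Q_j+r_l$ with $|r|^2\le C/n$. By (5.14),

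$$\sum_{l\ne j}w_l|\Delta_l|^2\le\frac C{\eta n}\sum_lw_l.$$

Next, (5.12), Hölder's inequality and (5.2) give

$$\sum_lw_l\le Cn+C\Big(\sum_l|\nabla\beta(z_l)|^2\Big)^{1/2}\Big(\sum_l\omega_l^4\beta(z_l)^{2/5}\Big)^{1/2}\le Cn+C|Kf|\sqrt n\,\Big(\frac{\Phi(I)}n\Big)^{1/5}.$$

The last step also uses the first inequality in (5.6). Altogether, with $C_1=C/(\tau^2\eta)$,

$$\Phi(I\cup\{j\})-\Phi(I)\le C_1+\big(C_1(C_1\varepsilon)^{1/5}-1\big)\frac{|Kf|}{\sqrt n}.$$

The bracket is negative for small $\varepsilon$. This proves (5.13).

*Counting.* Starting from $\emptyset$, there are at least $(\eta n/2)^m$ sequences of $m$ moves along which $\Phi$ stays finite. They produce at least $(\eta n/2)^m/m!\ge(\eta/2\varepsilon)^m$ distinct sets $I$. For each of them $F_I=nR_n^\nu$ near $u_I$, so $u_I$ is a local minimum of $R_n^\nu$ with Hessian at least $\gamma$.

For small $\tau$ the two possible wells of a candidate are disjoint, so distinct sets give distinct minima. The upper distance bound is in (5.7). The lower bound follows from $9n|u_I|^2\ge\sum_{i\in I}|t_i|^2\ge cm$.

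*The loss.* Let $\nu=0$. At a trap $\Psi=-U^{-1}s\ne0$, so $\ell_i\ge c$ on the well of each $i\in I$. Hence $R_n\ge c\varepsilon$. For the upper bound, put $M=X_I^\top(H^I)^{-1}X_I$ and test $F_I$ at $u^0=(H^I)^{-1}X_IM^{-1}s_I$. Since $X_I^\top u^0=s_I$, (5.4) gives

$$F_I(u_I)\le F_I(u^0)\le\sum_{i\in I}\ell_i(s_i)+\tfrac12(1+C\tau)\,s_I^\top M^{-1}s_I.$$

The maximal height on $\bigcup_aY_a$ is less than $E$. By Proposition 2.3, the right side is at most $Em$ for small $\tau$ and $\varepsilon$. Finally, the sets of size one obtained at the first step give the last assertion, by (5.9). $\square$

**Remark 5.6** (The bulk law barely changes). For $\nu=0$, (5.7) and the Hoffman–Wielandt inequality show that the Hessian spectral distribution at each of these minima is within Wasserstein distance $C\varepsilon^{1/4}$ of the one at the teacher.

## 6 Quenched Complexity and Explicit Thresholds

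Let $\mathcal N_n(\varepsilon,\gamma)$ be the number of critical points of $R_n$ satisfying

$$\|W-\Theta\|_{\rm F}\le\rho_0,\qquad R_n(W)\le\varepsilon,\qquad\nabla^2R_n(W)\succeq\gamma,$$

with $\rho_0$ as in (4.1). Put $\mathcal E_+(U)=\lim_{\lambda\downarrow1}\mathcal E(\lambda U)\le\mathcal E(U)$.

**Theorem 6.1** (Quenched complexity at small loss). *Let $\sigma$ be tame, suppose $\kappa(U_\alpha)>1$, and let $\delta_0>0$. For every sufficiently small $\gamma>0$, and then every sufficiently small $\varepsilon>0$, whp*

$$\frac1{\mathcal E(U_\alpha)}-\delta_0\ \le\ \frac{\log\mathcal N_n(\varepsilon,\gamma)}{n\,\varepsilon\log(1/\varepsilon)}\ \le\ \frac1{\mathcal E_+(U_\alpha)}+\delta_0.$$

*Proof.* For the lower bound, take $E$ close to $\mathcal E(U)$ and apply Theorem 5.5 with $\varepsilon/E$ in place of $\varepsilon$.

For the upper bound, fix $\lambda>1$ close to one and a constant $r>0$ that is small in terms of $\gamma$. By (4.1), every counted point has $|u|^2\le C\varepsilon$ and $\sum_i|t_i|^2\le C\varepsilon n$. For small $\varepsilon$, Proposition 4.1 therefore applies to every counted $W\ne\Theta$, with a small $\delta\le\delta_\lambda$ and with $\tau\le r$.

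Let $J=\{i:|t_i|>r\}$. If $i\in J$ satisfies (3.1), then $V_{U,y_i}(h_i)\ge\mathcal E(\lambda U)$ by Lemma 3.1(ii). By (4.3) there are at most $(1+\delta)\varepsilon n/\mathcal E(\lambda U)$ such indices. The other elements of $J$ violate the first condition in (3.1). By (4.2) there are at most $C\delta^2\varepsilon n/(\delta_\lambda r)^2$ of them. Choosing $\delta$ small gives

$$|J|\le a\varepsilon n,\qquad a=1/\mathcal E_+(U)+\delta_0/2.$$

The number of possible sets $J$ is thus at most $\exp(a\varepsilon n\log(e/a\varepsilon))$.

For each integer $l\ge0$, partition the shell $\{l\le|t|<l+1\}\subset\mathbb R^k$ into at most $C_r(1+l)^{2k}$ cells of diameter at most $r/(1+l)$. Suppose two counted points have the same set $J$, and that for each $i\in J$ their values of $t_i$ lie in the same cell. Since $\|\nabla_h^3\ell(y+t,y)\|\le C(1+|t|)$, every Hessian weight varies by at most $Cr$ along the segment joining the two points. On this segment $\nabla^2R_n\succeq\gamma-9Cr\succ0$, so the two critical points coincide.

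Given $J$, the number of cell assignments compatible with $\sum_{i\in J}|t_i|^2\le C\varepsilon n$ is at most

$$e^{C\varepsilon n}\Big(\sum_{l\ge0}C_r(1+l)^{2k}e^{-l^2}\Big)^{|J|}\le e^{C_r'\varepsilon n}.$$

This factor is negligible on the scale $n\varepsilon\log(1/\varepsilon)$. $\square$

**Corollary 6.2** (Closed formula for the threshold). *Suppose that $k=1$, or that $\sigma$ is invariant under a group of orthogonal matrices acting irreducibly on $\mathbb R^k$. Put $\mu=\kappa(I_k)$ and*

$$\alpha_c=k\left(\mathbb E\frac{|\nabla\sigma(Z)|^2}{\mu+|\nabla\sigma(Z)|^2}\right)^{-1}\in[k,\infty].$$

*Then $\kappa(U_\alpha)>1$ for $k<\alpha<\alpha_c$, and $\kappa(U_\alpha)<1$ for $\alpha>\alpha_c$. The two constants in Theorem 6.1 agree for all but countably many $\alpha\in(k,\alpha_c)$. For $k=1$, $\mu$ is given by (1.4).*

*Proof.* By uniqueness, $U_\alpha$ commutes with the group. Since it is symmetric, $U_\alpha=u_\alpha I_k$. Multiplying (1.1) by $U_\alpha$ and taking the trace gives

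$$\mathbb E\frac{|g|^2}{u_\alpha^{-1}+|g|^2}=\frac k\alpha.$$

Thus $u_\alpha$ is strictly decreasing in $\alpha$. By (1.3), $\kappa(U_\alpha)=\mu u_\alpha$, which proves the first claim. The monotone function $u\mapsto\mathcal E(uI_k)$ has at most countably many jumps, which proves the second.

Let $k=1$. A trap of $\lambda$ satisfies $1/\lambda=-\Psi(h,y)/(h-y)$, so $\kappa(1)$ is at most the supremum in (1.4). Conversely, if $1/\lambda$ is below that supremum, then $(h-y)V_{\lambda,y}'(h)<0$ for some $h$ and $y$. Being coercive, $V_{\lambda,y}$ has a local minimum beyond $h$. By Lemma 3.1(i), every larger $\lambda$ has a trap. $\square$

**Single-index specialization.** Let $k=1$. Monotone links have $\mu=0$ and $\alpha_c=1$. If $\sigma$ is not monotone, choose two points with different values of $\sigma$ and opposite signs of $\sigma'$. At one of them the derivative and the secant slope have opposite signs, so $\mu>0$. Also $\mu\le\sup|\sigma'|^2$. Thus every tame non-monotone link, such as $\sin$, GELU or SiLU, has a transition at a finite $\alpha_c>1$.

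For a non-monotone polynomial, fixing a suitable $h$ and sending $y$ to $+\infty$ or $-\infty$ gives $\mu=\infty$. Such a link has exponentially many spurious minima near the teacher at every $\alpha>1$. This covers every Hermite polynomial of degree at least two.

**Multi-index specialization.** The links $\sum_a\cos h_a$ and $\sum_ah_a^4$ satisfy Assumption 2.1 and are invariant under signed permutations.

For the first, $\ell(\cdot,0)$ has a strict local minimum at $2\pi e_1$. For large $\lambda$, $V_{\lambda I,0}$ has a local minimum nearby, so $\mu>0$. Stationarity gives $\mu\le\sup|\nabla\sigma|^2$. Hence $k<\alpha_c<\infty$.

For the second, a trap of the scalar link $h^4$ placed on a coordinate axis is a trap in $\mathbb R^k$. Hence $\alpha_c=\infty$.

**Remark 6.3** (Comparison with spectral and convexity criteria). No spectral instability occurs at $\alpha_c$. By Lemma 2.2, the teacher's Hessian is gapped for all $\alpha>k$. The stability operator $D\mathbb K$ of [14], whose positivity is the replicon condition, also stays positive. Indeed, for tame links

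$$D\mathbb K(U_\alpha)[U_\alpha]=\mathbb E\frac{gg^\top}{(1+g^\top U_\alpha g)^2}\succ0,$$

and Theorem 1 of [14] shows that this implies $D\mathbb K(U_\alpha)\succ0$.

Convexity of the one-sample potential is not the criterion either. For $k=1$ it requires $U_\alpha\sup(-A)\le1$. For $\sigma=\sin$ one has $\sup(-A)=2$, whereas $\mu\le1$. For GELU, $\sup(-A)=\infty$, so convexity fails at every $\alpha$, yet the teacher is isolated for $\alpha>\alpha_c$.

## 7 Scope and Open Problems

For tame links, Theorems 4.2 and 5.5 decide whether the teacher is isolated at every $\alpha>k$ with $\kappa(U_\alpha)\ne1$. Theorem 5.5 also holds for links of polynomial growth and for perturbed labels. Theorem 6.1 counts minima whose Hessians have a fixed gap. Its two constants coincide unless $\lambda\mapsto\mathcal E(\lambda U_\alpha)$ jumps at $\lambda=1$.

Four questions are not settled here. First, the condition $\kappa(U_\alpha)\le1$ is necessary for the whole landscape to be free of spurious minima, but Theorem 4.2 says nothing about distant ones. Second, the critical case $\kappa=1$ is open, as is an upper bound that includes nearly degenerate minima. Third, Assumption 2.1(b) excludes continuous symmetries, and in particular quadratic links with $k\ge2$. Students wider than the teacher are also excluded. Fourth, Theorem 5.5 rules out a dimension-free ball of attraction when $\kappa>1$, but it does not show that gradient flow from a typical warm start is trapped. Our construction chooses which observations enter traps, whereas the flow makes that choice itself.
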